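\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\title{A Parity Proof That Box-TDI Polyhedra Need Not Admit ESP Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equitable subpartitionability (ESP) of an integer system implies box-total dual integrality. Lancini and Pisanu showed that the converse fails for polyhedra: a four-dimensional integer polytope with a totally equimodular constraint matrix has no integer ESP description. We prove this by a short parity descent, using only linear programming duality and Cramer's rule. Neither of the two theorems on box-total dual integrality behind the original proof is needed. We also derive, by the same elementary means, their characterization of the polyhedra that have an ESP description.
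\end{abstract}

\section{Introduction}
In this note we give an elementary separation of two generalizations of total unimodularity, box-total dual integrality and equitable subpartitionability.

A rational linear system is \emph{totally dual integral} (TDI) when every integer objective with a finite maximum over the system has an integer optimal dual solution. It is \emph{box-TDI} when it stays TDI whatever rational bounds are imposed on the variables. The solution sets of such systems are the \emph{box-TDI polyhedra}. Background can be found in the book of Schrijver~\cite{Schrijver} and in the survey of Lancini and Pisanu~\cite{survey}.

\emph{Equitable subpartitionability} (ESP) asks that every sum of rows can be covered, at no extra cost, by two sums of rows that each cover about half of it. The notion originates in work of Ding and Zang~\cite{DZ} on cycle packing, and Chen, Chen, and Zang~\cite{CCZ} developed it for hypergraphs. Ding, Tan, and Zang~\cite{DTZ} proved that ESP systems with an integer matrix are box-TDI.

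Lancini and Pisanu asked in~\cite{survey} whether each box-TDI polyhedron is described by some ESP system, and gave a counterexample in~\cite{LP}. Their proof uses the theorem of Ding, Tan, and Zang to obtain integer dual solutions. An analysis of the tight rows then shows that the normal cone at a positive vertex has a property called balancedness, and a list of the lattice points in a section of a particular cone shows that this property fails. Box-TDIness of the example comes from a theorem of Chervet, Grappe, and Robert~\cite{CGR}. Their expanded paper~\cite{LP2} allows vertices with zero coordinates, and its necessary condition \cite[Lemma~1]{LP2} again starts from~\cite{DTZ}.

We keep their polytope and simplify the proof. The point is that an integer dual solution is not needed. We clear the denominators of a rational one and halve the objective until its coordinate sum is odd. From then on, one of the two halves always has an odd sum. Halving can therefore be continued until the last coordinate is at most one, and adding four inequalities shows that this is impossible. We also verify box-TDIness directly, so the proof uses neither~\cite{DTZ} nor~\cite{CGR}.

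\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:certified} gives the halving step. Section~\ref{sec:example} proves the main theorem. Section~\ref{sec:cones}, which that proof does not use, recovers the characterization and the general construction of~\cite{LP}.

\section{Preliminaries}\label{sec:prelim}
Inequalities between vectors and rounding are read coordinate by coordinate, and $\one$ is the all-ones vector. Polyhedra are rational and nonempty.

Take a system $Ax\le b$, $x\ge0$, with integer rows $a_r$ and rational $b$. A \emph{collection} $\Lambda$ is a finite, possibly empty, multiset of row indices. Counting multiplicities, put $d_\Lambda=\sum_{r\in\Lambda}a_r$ and $b(\Lambda)=\sum_{r\in\Lambda}b_r$. The system is \emph{ESP} if for each collection $\Lambda$ there are collections $\Lambda_1,\Lambda_2$, not necessarily contained in $\Lambda$, with
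\begin{align}
b(\Lambda_1)+b(\Lambda_2)&\le b(\Lambda),\tag{E1}\label{E1}\\
d_{\Lambda_1}+d_{\Lambda_2}&\ge d_\Lambda,\tag{E2}\label{E2}\\
d_{\Lambda_1},\,d_{\Lambda_2}&\ge\lfloor d_\Lambda/2\rfloor.\tag{E3}\label{E3}
\end{align}
Such a system is an \emph{ESP description} of its solution set.

Two vectors $d',d''$ are \emph{halves} of $d\in\Z^n$ if, in each coordinate $j$, one of them equals $\lfloor d_j/2\rfloor$ and the other equals $\lceil d_j/2\rceil$. In particular, $d'+d''=d$.

An integer matrix is \emph{totally equimodular} (TE) if the nonzero maximal minors of any linearly independent set of its rows agree up to sign.

\section{Certified Vectors}\label{sec:certified}
Let $P=\{x:Ax\le b,\ x\ge0\}$, with $A$ integer and $b$ rational, and let $v\in P$. We call $d\in\Z^n$ \emph{certified} at $v$ if some collection $\Lambda$ satisfies
\[
d_\Lambda\ge d\qquad\text{and}\qquad b(\Lambda)=d^\top v.
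\]
The first two statements below are weak and strong duality. The third condenses a computation from \cite[Proposition~3.1]{LP} and \cite[Lemma~1]{LP2}.

\begin{proposition}\label{prop:halving}
The vectors certified at $v$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d$ is certified, then $v$ maximizes $d^\top x$ over $P$.
\item If $z\in\Z^n$ and $v$ maximizes $z^\top x$ over $P$, then $kz$ is certified for some integer $k\ge1$.
\item If the system is ESP, then every certified vector has a pair of certified halves.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $x\in P$ we have $d^\top x\le d_\Lambda^\top x\le b(\Lambda)=d^\top v$.

(ii) Duality gives a rational $y\ge0$ with $A^\top y\ge z$ and $b^\top y=z^\top v$. Choose $k$ with $ky$ integer, and take row $r$ exactly $ky_r$ times.

(iii) Let $\Lambda$ certify $d$, and take $\Lambda_1,\Lambda_2$ as in the definition of ESP. In coordinate $j$, the integer vectors $d_{\Lambda_1},d_{\Lambda_2}$ are both at least $\lfloor d_j/2\rfloor$ by~\eqref{E3}, and one is at least $\lceil d_j/2\rceil$ by~\eqref{E2}. So $d$ has halves $d'\le d_{\Lambda_1}$ and $d''\le d_{\Lambda_2}$. As $v\in P$, we get $v^\top d'\le b(\Lambda_1)$ and $v^\top d''\le b(\Lambda_2)$. The left-hand sides add up to $b(\Lambda)$, so~\eqref{E1} forces equality in both.
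\end{proof}

\section{The Counterexample}\label{sec:example}
Let
\[
\Gamma=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\\1&1&1&1\end{pmatrix},
\qquad
U=2\Gamma^{-1}=\left(\begin{array}{rrrr}1&-1&-1&1\\-1&1&-1&1\\-1&-1&1&1\\1&1&1&-1\end{array}\right),
\]
and let $u_1,\dots,u_4$ be the columns of $U$. With $v=(4,4,4,4)$, define
\begin{equation}\label{eq:P}
P=\{x:\ 0\le\Gamma(v-x)\le2\cdot\one\}=\{v-U\lambda:\ \lambda\in[0,1]^4\}.
\end{equation}
The matrix $\Gamma$, this construction, and the vector $(1,1,1,2)$ used below come from~\cite{LP}. That vector is half the sum of the rows of $\Gamma$; the role of such half-sums in Hilbert bases is described in \cite[Theorem~4.2]{CGV}.

\begin{theorem}[Lancini and Pisanu~\cite{LP}]\label{thm:main}
The polytope $P$ has no ESP description. It is a four-dimensional integer box-TDI polytope in $\R^4_{>0}$, described by a TE matrix.
\end{theorem}
\begin{proof}[Proof that $P$ has no ESP description]
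Suppose that it has one, and apply Proposition~\ref{prop:halving} at $v$. Call an integer vector $d$ \emph{odd} if $d_1+d_2+d_3+d_4$ is odd.

The vector $z=(1,1,1,2)$ satisfies $z^\top u_j=1$ for all $j$, so $v$ maximizes $z^\top x$ over $P$. By~(ii), there is a least integer $k\ge1$ with $kz$ certified. If $k$ were even, then $(k/2)z$ would be certified by~(iii). Hence $k$ is odd, and $kz$ is an odd certified vector.

Let $d$ be any odd certified vector. The integer $d^\top u_j$ is nonnegative by~(i), since $v-u_j\in P$. It is also odd, since $u_j$ has entries $\pm1$. Therefore
\[
2d_4=d^\top(u_1+u_2+u_3+u_4)\ge4.
\]
Now choose such a $d$ with $d_4$ minimum. One of the two certified halves given by~(iii) is odd, and its fourth coordinate is at most $\lceil d_4/2\rceil<d_4$, a contradiction.
\end{proof}

\begin{proof}[Proof of the other properties]
By~\eqref{eq:P}, $P$ is a four-dimensional parallelotope with integer vertices. No row of $U$ has more than three entries $+1$, so $x\ge\one$ on $P$.

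We have $\det\Gamma=-2$, and all smaller minors of $\Gamma$ lie in $\{0,\pm1\}$. Indeed, those of order three are, up to sign, entries of the adjugate $-U$, and for order at most two the claim holds in every $0,1$ matrix. Hence the constraint matrix, whose rows are those of $\pm\Gamma$, is TE.

Finally, divide the eight inequalities in~\eqref{eq:P} by two. We claim that this system is box-TDI. Add any rational bounds, and take an integer objective $c$ with a finite maximum. A basic optimal dual solution is supported on four linearly independent constraints. Let $B$ be the matrix of their rows before the division, and let $B^\top y=c$. The dual values are $y_i$ on the bounds and $2y_i$ on the other constraints. If $B$ contains a bound, expanding along the unit rows gives $|\det B|=1$, so $y$ is integer. If it contains none, then $|\det B|=2$, so $2y$ is integer. In both cases the dual solution is integer.
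\end{proof}

Scaling a system to make it TDI, as in the last paragraph, is a standard device~\cite{GP}. The theorem extends at once to higher dimensions.

\begin{corollary}
For every $n\ge4$, the product $P\times[1,2]^{n-4}$ is an $n$-dimensional integer box-TDI parallelotope in $\R^n_{>0}$ that is described by a TE matrix and has no ESP description.
\end{corollary}
\begin{proof}
Append ones to $v$, and zeros to $z$ and to each $u_j$. The descent is unchanged, with oddness still referring to the first four coordinates. The new constraints are integer bounds on new variables. Their rows contribute only a sign to a nonzero maximal minor, and they form a separate block of the dual program, which has an integer optimal solution.
\end{proof}

\section{Balanced Cones}\label{sec:cones}
The main theorem is now proved. We add a short derivation of the general results of~\cite{LP}, again without~\cite{DTZ}, and without Hilbert bases.

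For a polyhedron $Q$, put $h_Q(d)=\sup_{x\in Q}d^\top x$. The \emph{normal cone} at $v\in Q$ is $N_Q(v)=\{d:h_Q(d)=d^\top v\}$. A cone is \emph{balanced} if each of its integer vectors has a pair of halves in the cone. For full-dimensional $Q$, the next equivalence is \cite[Corollary~3.3]{LP} in the positive orthant and \cite[Theorem~4]{LP2} in the nonnegative one.

Our proof uses a classical sum-of-squares exchange, which appears in \cite[Lemma~3]{LP2} for cones already known to be balanced. We apply it to certified vectors instead, where it produces the integer dual solution.

\begin{theorem}\label{thm:cones}
A polyhedron $Q\subseteq\R^n_{\ge0}$ has an ESP description if and only if $N_Q(v)$ is balanced for every vertex $v$. In that case, one such description is
\begin{equation}\label{eq:canonical}
x\ge0,\qquad a^\top x\le h_Q(a)\quad\text{for all }a\in\{0,\pm1\}^n\text{ with }h_Q(a)<\infty.
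\end{equation}
\end{theorem}
\begin{proof}
Fix an ESP description, a vertex $v$, and an integer $z\in N_Q(v)$. By parts (i) and (iii) of Proposition~\ref{prop:halving}, it suffices to show that $z$ is certified at $v$. The certified vectors include $0$ and some $kz$ with $k\ge1$, and they are closed under addition. Write $kz=s_1+\dots+s_k$ with every $s_i$ certified and $\sum_i\|s_i\|_2^2$ minimum. If $s_p$ and $s_q$ differed by two or more in some coordinate, replacing them by certified halves of $s_p+s_q$ would lower this sum. So in each coordinate the $k$ entries differ by at most one. Their mean is an integer, hence they are equal, and $z=s_1$ is certified.

Conversely, let all vertex normal cones be balanced, and let $d\in\Z^n$ have $h_Q(d)<\infty$. Since $Q$ is pointed, $d\in N_Q(v)$ for some vertex $v$. Halves of a vector outside $\{0,\pm1\}^n$ have smaller $\ell_1$-norm than that vector, so repeated halving writes $d$ as a sum of $\{0,\pm1\}$ vectors of $N_Q(v)$. Thus some collection of~\eqref{eq:canonical} has row sum $d$ and right-hand side $d^\top v=h_Q(d)$. In particular, \eqref{eq:canonical} implies every rational inequality valid for $Q$, so it describes $Q$. Given a collection $\Lambda$, we have $h_Q(d_\Lambda)\le b(\Lambda)$. Take halves of $d_\Lambda$ in a vertex normal cone containing it, and let $\Lambda_1,\Lambda_2$ be the collections just built for them. These satisfy \eqref{E2} and \eqref{E3}, and $b(\Lambda_1)+b(\Lambda_2)=h_Q(d_\Lambda)$ gives~\eqref{E1}.
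\end{proof}

The construction of \cite[Theorem~4.1]{LP} follows. It allows an arbitrary TE matrix, so here, and only here, we quote Chervet, Grappe, and Robert \cite[Corollary~8]{CGR}: if $M$ is TE and $\beta$ is rational, then the polyhedron $\{x:Mx\le\beta\}$ is box-TDI.

\begin{corollary}
Suppose that the rows of a nonsingular $n\times n$ TE matrix $G$ generate a cone that is not balanced. Choose an integer $t\ge1$ with $W=tG^{-1}$ integer, and $v\in\Z^n$ with $v_i\ge1+\sum_j\max\{W_{ij},0\}$ for all $i$. Then $Q=\{x:0\le G(v-x)\le t\one\}$ is an integer box-TDI polytope in $\R^n_{>0}$ with no ESP description.
\end{corollary}
\begin{proof}
We have $Q=v-W[0,1]^n$, so $Q$ is an integer polytope on which $x\ge\one$. Its constraint rows are those of $\pm G$, so it is box-TDI. The rows of $G$ generate $N_Q(v)$, and Theorem~\ref{thm:cones} applies.
\end{proof}

\section{Conclusions}
We reproved the theorem of Lancini and Pisanu, in every dimension at least four, from linear programming duality and Cramer's rule. The obstruction is one of parity: an ESP description would let us halve an odd certified vector indefinitely, while the four edge directions at $v$ keep its fourth coordinate at least two. The same halving step gives the characterization by balanced cones, with no assumption on the dimension and with an explicit $0,\pm1$ description.

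\subsection*{Acknowledgment of AI usage}
This note, including its proofs, was produced by an AI system.

\end{document}
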